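# Six Measurements per Non-zero Element: A Sharp Limit of L₁-Reconstruction with Short-Range Correlated Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the typical limit of $L_1$-reconstruction can be lowered by giving up rotational invariance of the compression matrix. The signal has independent elements, a fraction $\rho$ of which are non-zero, and each non-zero element is negative with probability $q$. We let the dimension tend to infinity and then let $\rho\to0$. For Gaussian matrices whose columns are arbitrarily correlated over distances $O(1/\rho)$, we prove that at least $6-o(1)$ measurements per non-zero element are needed for every fixed $0<q<1$, even if asymptotically negligible errors are allowed. The constant is sharp in the sense that suitable correlations approach it as $q\to0$. At $q=0$, two measurements per non-zero element are asymptotically enough. For completely arbitrary matrices and $0<q<1$, we prove that exact reconstruction needs at least $3-o(1)$. Thus no choice of matrix removes the discontinuity at $q=0$.

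## I. Introduction

Consider a vector $x^0\in\mathbb R^N$ that is observed only through $y=Fx^0$, where $F$ is a $P\times N$ matrix and $\alpha=P/N<1$. If only a fraction $\rho$ of its elements are non-zero, one may hope to retrieve it by $L_1$-reconstruction:
$$\text{minimize }\ \|x\|_1\quad\text{subject to }\ Fx=y. \tag{1}$$

For matrices of independent Gaussian entries, (1) typically succeeds above a critical rate $\alpha_c(\rho)$ and fails below it [2], [3]. Kabashima, Wadayama and Tanaka [1] obtained the same curve by the replica method for rotationally invariant ensembles. Their criterion tolerates a vanishing mean square error, and their curve does not depend on the law of the non-zero elements. Universality has since been proved for many other matrices [4], [5]. In the sparse limit $\alpha_c(\rho)\sim2\rho\ln(1/\rho)$, so the number of measurements per non-zero element diverges.

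It was remarked in [1] that the limit can change when the signal is expanded in a non-orthogonal basis. Takeda and Kabashima [6] found a slight loss for correlations between adjacent columns. Two geometric results suggest that large gains are also possible. For non-negative signals with $k$ non-zero elements, cyclic polytopes give matrices with $2k+1$ rows [7]. For signals of both signs, Barvinok, Lee and Novik [8] constructed matrices with $k^{1+o(1)}$ rows and arbitrarily many columns that reconstruct most sign patterns. In the other direction, counting faces by McMullen's upper bound theorem [9] gives a lower bound of two measurements per non-zero element in the sparse limit. We know of no larger published bound for typical exact reconstruction that holds for all matrices.

These results leave open what it costs to allow both signs. We prove the following statements, in which $N\to\infty$ first and $\rho\to0$ afterwards, and $q$ is the probability that a non-zero element is negative.

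1. If $0<q<1$, every Gaussian ensemble with correlation range $O(1/\rho)$ needs $\alpha\ge(6-o(1))\rho$, even under the criterion of [1].
2. Within this class the constant six is approached as $q\to0$. The constant two is approached at $q=0$, and a finite absolute constant suffices for all $q$.
3. If $0<q<1$, exact reconstruction needs $\alpha\ge(3-o(1))\rho$ for arbitrary matrices.

We do not determine the optimal constant at a fixed $q$ such as $1/2$, nor whether the bound six extends to arbitrary matrices.

Section II defines the model, and Section III analyzes a single block of correlated columns. Section IV states and proves the reconstruction limits. Section V is a summary.

## II. Model definition

The elements of $x^0$ are independent with law $(1-\rho)\delta_0+\rho r$, where $r$ has no atom at zero and $q=r((-\infty,0))$. We call $s=\operatorname{sign}(x^0)$ the *pattern* and its non-zero entries *spikes*. Reconstruction is *exact* if $x^0$ is the unique minimizer of (1).

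An *ensemble of range $K$* is a random matrix
$$F=GX,\qquad \langle a_i,a_j\rangle=0\ \text{ whenever }|i-j|>K/\rho. \tag{2}$$
Here $G$ is a $P\times N$ standard Gaussian matrix independent of $x^0$, and $X$ is a deterministic invertible matrix with columns $a_1,\dots,a_N$. Nothing else is assumed about $X$.

Only the row space of $F$ matters, so $X=I$ represents the ensembles of [1]. The law of $F$ depends only on $X^{\rm T}X$. We may therefore specify the $a_i$ as linearly independent vectors in any Euclidean space.

A *certificate* of $s$ is a vector $u\in[-1,1]^N$ with $u_i=s_i$ at every spike. A feasible vector minimizes (1) if and only if its pattern has a certificate in the row space of $F$. For any family of columns, and a standard Gaussian vector $g$, put
$$C_s=\{w:(\langle w,a_i\rangle)_i\text{ is a certificate of }s\},\qquad c(s)=\mathbb E\operatorname{dist}^2(g,C_s).$$
We call $c(s)$ the *cost* of $s$.

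## III. Analysis of a single block

### A. Cost and number of measurements

For $s\ne0$, let $\mathcal N_s=\bigcup_{\tau\ge0}\tau C_s$ and $\Delta(s)=\mathbb E\operatorname{dist}^2(g,\mathcal N_s)$. Clearly $\Delta(s)\le c(s)$.

**Lemma 1.** *Fix $x^0$ with pattern $s\ne0$, and let $\xi>0$.*

*(a) If $P\le\Delta(s)-\xi$, the row space of $F$ contains a certificate of $s$ with probability at most $4e^{-\xi^2/(8N)}$.*

*(b) If $P\ge\Delta(s)+\xi$, reconstruction is exact with probability at least $1-4e^{-\xi^2/(8N)}$.*

*Proof.* For a closed convex cone $\mathcal C\subset\mathbb R^N$ with polar $\mathcal C^\circ$, set $\delta(\mathcal C)=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)=N-\delta(\mathcal C^\circ)$. By [10, Theorem I], a uniformly random $d$-dimensional subspace meets $\mathcal C\setminus\{0\}$ with probability at most $4e^{-\xi^2/(8N)}$ when $d+\delta(\mathcal C)\le N-\xi$.

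For (a), apply this to $\mathcal N_s$ and the row space of $G$. For (b), apply it to $\ker G$ and $\mathcal N_s^\circ$. The latter is the image under $X$ of the cone of directions in which the derivative of $\|\cdot\|_1$ at $x^0$ is non-positive. ∎

### B. A continuum of columns

We first study the object that describes a block in the limit $\rho\to0$. Let $\mathcal H=\ell^2$, let $g$ be a sequence of independent standard Gaussians, and write $g(v)=\sum_lg_lv_l$. Let $\mu$ be a compactly supported probability measure on $\mathcal H$, and fix a countable dense subset $\mathcal D$ of its support.

A pattern $s$ is now a finite list of signed points of $\operatorname{supp}\mu$. We write $(s,+a)$ for the list with the point $a$ appended with sign $+$. Let $\mathcal F_s(g)$ be the closed convex set of those $h\in\mathcal H$ for which $g(a)+\langle h,a\rangle$ equals the prescribed sign at each point of $s$ and lies in $[-1,1]$ for all $a\in\mathcal D$. Put
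$$c(s)=\mathbb E\inf\{|h|^2:h\in\mathcal F_s(g)\}\in[0,\infty].$$
The cost can only increase when points are appended.

If $c(s)<\infty$, let $h_s(g)$ be the minimizer and define
$$W_s(v)=g(v)+\langle h_s,v\rangle,\qquad m_s=\mathbb Eh_s,\qquad T_s=\{v:W_s(v)\text{ is a.s. constant}\}.$$
We call $T_s$ the *frozen subspace*. It contains the points of $s$. These objects are measurable in $s$, since $h_s$ is the limit of the minimizers for finitely many constraints and $T_s$ is the kernel of the covariance operator of $W_s$.

**Lemma 2.** *Suppose that $c(s)<\infty$.*

*(a) $\dim T_s\le c(s)$.*

*(b) For $v\in T_s$, almost surely every $h\in\mathcal F_s(g)$ satisfies $g(v)+\langle h,v\rangle=\langle m_s,v\rangle$. In particular, if $s'$ extends $s$ and has finite cost, then $T_s\subset T_{s'}$ and $m_{s'}-m_s\perp T_s$.*

*(c) There is $\kappa(s)\in(0,\infty)$ such that*
$$\operatorname{dist}(a,T_s)\le\kappa(s)\,(1-\langle m_s,a\rangle)\qquad\text{for all }a\in\operatorname{supp}\mu .$$

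*Proof.* (a) For a unit vector $v\in T_s$, the variable $\langle h_s,v\rangle$ is a constant minus $g(v)$. Its second moment is therefore at least one. Sum over an orthonormal family.

(b) For fixed $h\in\mathcal H$, the laws of $g+h$ and $g$ are equivalent by the Cameron–Martin theorem. Thus $g(v)+\langle h+h_s(g+h),v\rangle=\langle m_s,v\rangle$ almost surely. Since $|h_s(g+h)|=\operatorname{dist}(h,\mathcal F_s(g))$,
$$|g(v)+\langle h,v\rangle-\langle m_s,v\rangle|\le|v|\operatorname{dist}(h,\mathcal F_s(g)).$$
This holds simultaneously for a countable dense set of $h$, and hence for all $h$.

(c) We claim that $\operatorname{dist}(v,T_s)\le C\,\mathbb E|W_s(v)-\langle m_s,v\rangle|$ for some $C$ and all $v$. Otherwise there are unit vectors $v_l\perp T_s$ for which the expectation tends to zero, and we may assume that $v_l\to v$ weakly.

By dominated convergence, $\langle h_s-m_s,v_l\rangle$ converges in $L^1$. Hence so does $g(v_l)$. The $L^1$ norm of $g(v_l-v_{l'})$ is proportional to $|v_l-v_{l'}|$, so $v_l\to v$ in norm. Then $v$ is a unit vector in both $T_s$ and $T_s^\perp$, which proves the claim by contradiction.

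For $a\in\operatorname{supp}\mu$, approximation from $\mathcal D$ shows that $1-W_s(a)\ge0$ almost surely. The mean absolute deviation of this variable is at most twice its mean, which gives (c). ∎

The next proposition is the source of the constant six. Its last step parametrizes a monotone relation by the sum of its two coordinates, a device due to Minty [11].

**Proposition 3.** *If $\iint c(s,+a,-a')\,d\mu(a)\,d\mu(a')<\infty$, then for $\mu$-almost every $a$ and both signs,*
$$\dim T_{(s,\pm a)}\ge\dim T_s+6 .$$

*Proof.* Reversing all signs preserves costs, frozen subspaces and the hypothesis. It therefore suffices to treat $+a$.

For almost every $a$, both $(s,+a)$ and $(s,-a)$ have finite cost. Let $b_a$ be the projection of $a$ onto $T_s^\perp$. It is non-zero, because otherwise Lemma 2(b) would give $\langle m_s,a\rangle=1=-1$. Write
$$m_a=m_{(s,+a)},\qquad U_a=T_{(s,+a)}\cap T_s^\perp .$$
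Then $b_a\in U_a$. Suppose that $\dim U_a\le5$ on a set of positive measure.

*Localization.* For some $\kappa\ge1$, there is a subset of positive measure on which $\dim U_a$ is constant, $\kappa(s,+a)\le\kappa$ and $|b_a|\ge1/\kappa$. By separability it has a further subset $\Omega$ of positive measure such that, for $a,a'\in\Omega$,
$$|m_a-m_{a'}|\le\frac1{12\kappa},\qquad|b_a-b_{a'}|\le\frac1{2\kappa},\qquad\|\Pi_a-\Pi_{a'}\|\le\frac12 .$$
Here $\Pi_a$ is the orthogonal projection onto $U_a$. Fix $o\in\Omega$ and put
$$e=b_o/|b_o|^2,\qquad\nu_a=\langle b_a,e\rangle\in[\tfrac12,\tfrac32],\qquad\beta_a=b_a/\nu_a .$$
Since $\langle m_a,a\rangle=1$ and $m_a-m_{a'}\perp T_s$,
$$Y:=\frac{1-\langle m_a,a'\rangle}{\nu_{a'}}+\frac{1-\langle m_{a'},a\rangle}{\nu_a}=\langle m_a-m_{a'},\beta_a-\beta_{a'}\rangle. \tag{3}$$
Both fractions are non-negative.

*Pairs with small $Y$ are expensive.* Suppose that $s'=(s,+a,-a')$ has finite cost. The vector $m_a-m_{s'}$ is orthogonal to $T_{(s,+a)}$ and has norm at most $2\sqrt{c(s')}$. Using $\langle m_{s'},a'\rangle=-1$ and Lemma 2(c), we obtain
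$$2=(1-\langle m_a,a'\rangle)+\langle m_a-m_{s'},a'\rangle\le2Y\big(1+2\kappa\sqrt{c(s')}\big).$$
The hypothesis now implies
$$\iint_{\Omega\times\Omega}Y^{-2}\,d\mu\,d\mu<\infty. \tag{4}$$

*Such pairs are too frequent.* Put $v=\beta_a-\beta_{a'}$. By Lemma 2(c), $v$ is within distance $\kappa Y$ of both $U_a$ and $U_{a'}$. The restriction of $\Pi_o$ to $U_a$ has an inverse $J_a:U_o\to U_a$ of norm at most two. Consequently
$$|v-J_a\Pi_ov|\le3\kappa Y,\qquad|v-J_{a'}\Pi_ov|\le3\kappa Y .$$

The points $t_a=\Pi_o\beta_a$ satisfy $\langle t_a,e\rangle=1$. Their differences thus lie in $E=U_o\cap e^\perp$, and $\dim E\le4$. Let $\ell_a$ be the projection of $J_a^{\rm T}(m_a-m_o)$ onto $E$. By (3),
$$Y=\langle m_a-m_o,v\rangle-\langle m_{a'}-m_o,v\rangle\le\langle\ell_a-\ell_{a'},t_a-t_{a'}\rangle+Y/2 .$$
With $z_a=t_a+\ell_a$, this gives $Y\le|z_a-z_{a'}|^2/2$.

The points $z_a$ lie in a bounded subset of an affine space of dimension at most four. For $\epsilon\le1$, partition that subset into $O(\epsilon^{-4})$ cells of diameter at most $\epsilon$. By Cauchy–Schwarz, the pairs with $|z_a-z_{a'}|\le\epsilon$ have measure at least $c'\epsilon^4$ for some $c'>0$. Hence
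$$\iint_{\Omega\times\Omega}|z_a-z_{a'}|^{-4}\,d\mu\,d\mu\ge\int_0^14\epsilon^{-5}c'\epsilon^4\,d\epsilon=\infty ,$$
which contradicts (4). ∎

### C. Passage to the sparse limit

**Proposition 4.** *Fix $0<q<1$. Let $\rho_j\to0$ and $\rho_jn_j\to M\in(0,\infty)$. For each $j$, take any $n_j$ linearly independent columns and a random pattern of density $\rho_j$ as in Section II. Then*
$$\liminf_j\ \mathbb E_{s,g}\min\{\operatorname{dist}^2(g,C_s),\,1/\rho_j\}\ge6M .$$

*Proof.* Pass to a subsequence on which the expectations converge to their lower limit, which we may assume finite. Write $c_j$ for the cost in block $j$.

The distance is a 1-Lipschitz function of $g$. By Gaussian concentration, whenever $c_j(s_j)$ converges in $[0,\infty]$, the truncated expectation over $g$ has the same limit. The empty pattern has probability tending to $e^{-M}$, so $c_j(0)\le c_0$ for some $c_0$.

*Step 1: bounding the columns.* Fix an integer $l_0>(\sqrt{c_0}+1)^2$, and let $R=2^{l_0}$. Successively choose the column farthest from the span of those already chosen. Continue as long as its distance $d_l$ from that span exceeds $R$.

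Let $e_l$ be the resulting Gram–Schmidt vectors. Every column satisfies $|\langle e_l,a_i\rangle|\le d_l$. The constraints $|\langle w,a_i\rangle|\le1$ at the chosen columns therefore give, by induction,
$$d_l|\langle w,e_l\rangle|\le2^{l-1}\qquad(w\in C_0).$$
If $l_0$ columns were chosen, we would get $\sqrt{c_j(0)}\ge\sqrt{l_0}-1$. So the procedure stops earlier.

Let $B_j$ be the symmetric contraction that sends $e_l$ to $e_l/d_l$ and fixes the orthogonal complement of the $e_l$. Then
$$|B_ja_i|\le\sqrt{l_0}+R,\qquad|B_j^{-1}w-w|\le R\quad(w\in C_0). \tag{5}$$

*Step 2: compactness.* Take $w$ to be the point of $C_0$ nearest to $g$. The identity $\langle B_j^{-1}w,B_ja_i\rangle=\langle w,a_i\rangle$ and (5) show that $\mathbb E\max_i|\langle g,B_ja_i\rangle|$ is bounded in $j$. By Sudakov's minoration [12], the sets $\{B_ja_i\}_i$ have $\epsilon$-nets whose sizes depend only on $\epsilon$.

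Choose an orthonormal basis by applying Gram–Schmidt to a $1$-net, then a $1/2$-net, and so on. In these coordinates all the sets lie in one compact subset of $\mathcal H$. Extend $B_j$ by the identity on the unused coordinates.

Along a subsequence, the uniform measures on these sets converge weakly to some $\mu$. The spikes, listed in random order, then converge in law to a Poisson$(M)$ number of independent points from $\mu$ with independent signs. By Skorokhod's representation theorem, we may assume that $s_j\to s$ almost surely. Put $\underline c=\liminf_jc_j(s_j)$. By Fatou's lemma, $\mathbb E\underline c$ is at most the lower limit in the statement.

*Step 3: comparison of costs.* Fix a realization with $\underline c<\infty$. We claim that
$$c(s)\le2\underline c+2R^2,\qquad\dim T_s\le\underline c. \tag{6}$$

Pass to a subsequence attaining $\underline c$. Let $w_j$ be the point of $C_{s_j}$ nearest to $g$, taken equal to $g$ on the unused coordinates. Put $h_j=B_j^{-1}w_j-g$. By (5), $\mathbb E|h_j|^2\le2c_j(s_j)+2R^2$.

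A further subsequence of $(g,h_j)$ converges coordinatewise in law to a pair $(g,h)$ with $\mathbb E|h|^2\le2\underline c+2R^2$. If $v_j\to v$ in $\mathcal H$, then $g(v_j)+\langle h_j,v_j\rangle$ converges in law to $g(v)+\langle h,v\rangle$. This follows from the moment bound by approximating $v$ with finitely supported vectors. Every point of $\operatorname{supp}\mu$ is a limit of transformed columns, so $h\in\mathcal F_s(g)$ almost surely. This proves the first inequality in (6).

By Lemma 2(b), $g(v)+\langle h_j,v\rangle\to\langle m_s,v\rangle$ in probability for $v\in T_s$. The convergence is uniform on the unit ball of this finite-dimensional space. Take an orthonormal basis of $B_j^{-1}T_s$. For each basis vector $f$, the vector $B_jf$ lies in that unit ball. Thus $\langle w_j,f\rangle$ differs from a deterministic number by a term tending to zero in probability, and
$$\mathbb E\langle g-w_j,f\rangle^2\ge1-o(1).$$
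Summing over the basis proves the second inequality.

*Step 4: conclusion.* By (6), $\mathbb Ec(s)<\infty$. Every finite sequence of signs has positive probability because $0<q<1$. Fubini's theorem therefore gives the hypothesis of Proposition 3 for almost every pattern of each length. By induction on the length, $\dim T_s$ is almost surely at least six times the number of spikes. Hence $\mathbb E\underline c\ge6M$. ∎

### D. Blocks of small cost

The construction below combines a hierarchical Gaussian field, as in Derrida's generalized random energy model [13], with the squared polynomials underlying cyclic polytopes [7]. Building certificates by matching values and derivatives is familiar from super-resolution [14].

**Proposition 5.** *There are blocks of $n$ linearly independent columns whose mean cost $V=\mathbb E_sc(s)$ satisfies the following bounds.*

*(a) For all $\rho$ and $q$: $n\le32/\rho$ and $V\le C\rho n$, with $C$ absolute.*

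*(b) Given $\epsilon>0$, there are $K,q_0,\rho_0>0$ such that, for $q\le q_0$ and $\rho\le\rho_0$: $n\le K/\rho$ and $V\le(6+\epsilon)\rho n$.*

*(c) For $q=0$, statement (b) holds with $2$ in place of $6$.*

*Proof.* Let $n=32^J$, and write $M=\rho n$, which will be at least one. Index the columns by sequences $\omega=(\omega_1,\dots,\omega_J)$ with $\omega_m\in\{0,1\}^5$. These are the leaves of a tree whose nodes at level $j$ are the prefixes $\omega|j$. Assign positions
$$p(\omega)=\tfrac59\sum_{m=1}^J(\tfrac49)^{m-1}\omega_m\in[0,1]^5 .$$
If two leaves first differ at index $m$, their positions are at least $\frac19(\frac49)^{m-1}$ apart.

*Tree coordinates.* Let $\phi(p)=(1,p,|p|^2)\in\mathbb R^7$, so that $|\phi|<6$ on the cube. Let $\theta=3/16$, and note that
$$\theta<(4/9)^2,\qquad\theta^{-80/39}<32. \tag{7}$$
Give each node seven coordinates. Column $\omega$ has the entry $\lambda\theta^j\phi(p(\omega))$ at node $\omega|j$ for $0\le j\le J$, and zero at other nodes. The number $\lambda>0$ is chosen below. The entries at level $J$ make the columns linearly independent.

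For a node $v$ at level $j$, let $\hat g_v$ be the projection of $g_v$ onto the ball of radius $A\sqrt{j+1}$. For a large absolute constant $A$, Gaussian tails summed over the $32^j$ nodes of each level give $\mathbb E|g-\hat g|^2\le1$. Put
$$Q(\omega)=\sum_j\theta^j\hat g_{\omega|j},\qquad U(\omega)=\langle Q(\omega),\phi(p(\omega))\rangle .$$
The vector $\hat g$ has inner product $\lambda U(\omega)$ with column $\omega$. By the first inequality in (7), there is an absolute constant $C_1\ge1$ with
$$|Q(\omega)|\le C_1,\qquad|Q(\omega)-Q(\omega')|\le C_1|p(\omega)-p(\omega')|^2. \tag{8}$$

*Peaks of any sign.* Let the spikes be $\omega^i$, with positions $p_i$ and signs $s_i$. Let $j_i$ be the least level at which the node above $\omega^i$ contains no other spike. These nodes have disjoint sets of leaves. Set $Z=\sum_i\theta^{-2j_i}$.

Let $H\ge H_0:=30C_1$. At the node of spike $i$, add to $\hat g$ the coefficient vector, in the basis $\phi$, of the polynomial
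$$\theta^{-j_i}\big[s_iH(1-|p-p_i|^2/5)-\langle Q(\omega^i),\phi(p)\rangle\big].$$
By (8), on the leaves of that node $U$ becomes $s_iH(1-|p-p_i|^2/5)$, up to an error of at most $H|p-p_i|^2/5$. Elsewhere $|U|\le6C_1$. The corrected function $U_H$ thus satisfies
$$|U_H|\le H,\qquad U_H(\omega^i)=s_iH, \tag{9}$$
and the correction has squared norm at most $CH^2Z$.

Two distinct uniformly chosen leaves agree through level $j$ with probability at most $32^{-j}$. Given $k$ spikes, $Z$ is at most $k$ plus the sum of $\theta^{-2m}$ over ordered pairs of spikes, where $m$ is their first differing index. By (7) and Minkowski's inequality, the conditional $L^{40/39}$ norm of $Z$ is at most $Ck^2$. Hölder's inequality then gives, for every event $\mathcal A$,
$$\mathbb E[Z1_{\mathcal A}]\le CM^2\Pr(\mathcal A)^{1/40}. \tag{10}$$

*Proof of (a).* Choose $J$ so that $1\le M<32$, and let $\lambda=1/H_0$. Then $\lambda U_{H_0}$ is a certificate, and $V\le2+C\,\mathbb EZ\le C'$.

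*Proof of (b).* Assume $\epsilon\le1$. Choose $J$ so that $M_0\le M<32M_0$, where $M_0$ is fixed below, and let $L=\lceil(1+\epsilon)M\rceil$. Write $p=(t,z)\in\mathbb R\times\mathbb R^4$. The space
$$\mathcal V=\operatorname{span}\{\,|z|^2;\ \ t^j\ (0\le j\le2L);\ \ t^jz_l\ (0\le j<L,\ 1\le l\le4)\,\}$$
has dimension $6L+2$.

Append to each column the values of these basis functions, multiplied by a large number. We can then add any member of $\mathcal V$ with bounded coefficients by using new coordinates of $w$ that are arbitrarily close to zero. These coordinates contribute at most $6L+3$ to the cost.

Fix an integer $j_0\le J$, and let $\gamma=\frac19(\frac49)^{j_0-1}$. Take $\lambda\le1/H_0$. We distinguish three cases.

1. *There are between $1$ and $L$ spikes, all positive, and their $t$-coordinates are at least $\gamma$ apart.* Let $\zeta(t)$ be a vector polynomial of minimal degree with $\zeta(t_i)=z_i$. Let $f\in\mathcal V$ be
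$$|z-\zeta(t)|^2+\prod_i(t-t_i)^2$$
divided by its maximum on the cube. Considering the $t_i$ nearest to $t$ shows that $f(p)\ge c_2\min_i|p-p_i|^2$, with $c_2=c_2(L,\gamma)>0$.

   There is also a function $\psi=\psi_0(t)+\langle\psi_1(t),z\rangle$ in $\mathcal V$ with the same value and gradient as $\langle Q(\omega^i),\phi(\cdot)\rangle$ at each $p_i$. Indeed, choose $\psi_1$ by Lagrange interpolation and then $\psi_0$ by Hermite interpolation. By (8) and Taylor's formula, $|U-\psi|\le C_2(L,\gamma)\min_i|p-p_i|^2$ at every leaf.

   If $\lambda\le c_2/C_2$, then $\lambda|U-\psi|\le f\le1$. So $1-f+\lambda(U-\psi)$ is a certificate, and no correction of $\hat g$ is needed.

2. *There is no negative spike, but case 1 does not apply.* By (9), $1-\lambda H_0+\lambda U_{H_0}$ is a certificate. Its correction has squared norm at most $CZ$, independently of $\lambda$.

3. *There is a negative spike.* Use $\lambda U_{1/\lambda}$, whose correction has squared norm at most $C\lambda^{-2}Z$.

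The empty pattern has $Z=0$. The remaining patterns of case 2 have probability at most $e^{-\epsilon^2M/3}+M^22^{-j_0}$, by Chernoff's bound and a union bound over pairs. Case 3 has probability at most $qM$. By (10),
$$V\le6L+5+CM^2\Big[\big(e^{-\epsilon^2M/3}+M^22^{-j_0}\big)^{1/40}+\lambda^{-2}(qM)^{1/40}\Big].$$

Choose $M_0\ge12/\epsilon$ large, then $j_0$ large, then $\lambda$ as required above, and finally $q_0$ small. These choices make the last term at most one, uniformly in $J\ge j_0$. Hence $V\le(6+7\epsilon)M$ for small $\rho$. Take $K=32M_0$ and rename $\epsilon$.

*Proof of (c).* Label the leaves by distinct real numbers $t$, and let $\mathcal V$ be the polynomials in $t$ of degree at most $2L$. For patterns with between $1$ and $L$ spikes, take $f$ proportional to $\prod_i(t-t_i)^2$ with $f\le1$. Let $\psi$ interpolate $U$ at the spikes.

There are finitely many patterns, and $U$ is bounded. Hence $\lambda|U-\psi|\le f$ at all leaves once $\lambda$ is small enough. Now $\lambda$ may depend on $n$, because case 3 never occurs. The other patterns are treated as in case 2, which gives $V\le2L+4+CM^2e^{-\epsilon^2M/120}$. Taking $M_0$ large completes the proof. ∎

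## IV. Results

### A. Reconstruction limits

#### 1) Lower bound for short-range ensembles

**Theorem 1.** *Fix $K<\infty$, $0<q<1$ and $\epsilon>0$. There is $\rho_0>0$ with the following property. For every $\rho<\rho_0$ and every law $r$ with negative mass $q$, there is $\eta>0$ such that, for any sequence of ensembles of range $K$ with $P\le(6-\epsilon)\rho N$,*
$$\Pr\big(\text{every minimizer }\hat x\text{ of (1) has }N^{-1}|\hat x-x^0|^2\ge\eta\big)\to1\qquad(N\to\infty).$$

*Proof.* Assume $\epsilon<1$, and choose $M$ with $6M/(M+K)>6-\epsilon/4$. Divide the indices into blocks of length $\lceil M/\rho\rceil$, separated by gaps of length $\lceil K/\rho\rceil$. By (2), different blocks span orthogonal subspaces.

Let $C_s^b$ be defined by the constraints of block $b$ alone, and put
$$\varphi_b(\tau)=\min\{\operatorname{dist}^2(g,\tau C_s^b),\,1/\rho\}\qquad(\tau>0).$$
These random functions are independent, and $\operatorname{dist}^2(g,\mathcal N_s)\ge\inf_\tau\sum_b\varphi_b(\tau)$.

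Proposition 4 holds for arbitrary sequences of blocks, so it applies uniformly to the columns $a_i/\tau$. For small $\rho$ and large $N$, it gives
$$\mathbb E\sum_b\varphi_b(\tau)\ge(6-\epsilon/4)\rho N\qquad\text{for all }\tau>0 .$$

Each $\varphi_b$ is a convex function truncated at $1/\rho$. It is therefore a sum of two continuous monotone functions bounded by $1/\rho$. The Glivenko–Cantelli argument applies to each monotone part: use Chebyshev's inequality on a finite grid of quantiles of its mean, and monotonicity between grid points. Thus, with probability tending to one,
$$\inf_\tau\sum_b\varphi_b(\tau)\ge(6-\epsilon/3)\rho N .$$

Erasing at most $\beta N$ spikes changes the sum by at most $\beta N/\rho$. Take $0<\beta\le\epsilon\rho^2/12$. With probability tending to one over $s$, every pattern $s'$ obtained by such an erasure is non-zero and has $\Delta(s')\ge(6-\epsilon/2)\rho N$.

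By Lemma 1(a), each such $s'$ has a certificate in the row space with probability at most $4e^{-\epsilon^2\rho^2N/32}$. There are at most $(e/\beta)^{\beta N}$ erasures. For small enough $\beta$, with probability tending to one, none of these patterns has such a certificate.

A certificate of a minimizer $\hat x$ also certifies the pattern obtained from $s$ by erasing the spikes at which $\operatorname{sign}\hat x_i\ne s_i$. So every minimizer has more than $\beta N$ such spikes. Choose $t>0$ with $r([-t,t])<\beta/4$. With probability tending to one, at most $\beta N/2$ spikes have $|x_i^0|\le t$. The assertion follows with $\eta=\beta t^2/2$. ∎

#### 2) Sharpness

**Theorem 2.** *Reconstruction is exact with probability tending to one for a suitable sequence of ensembles of range $K$, with $P=\lceil\alpha N\rceil$, in each of the following cases.*

*(a) $\alpha=C\rho$ and $K=32$, for all $\rho$ and $q$, where $C$ is an absolute constant.*

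*(b) $\alpha=(6+\epsilon)\rho$ and $K=K(\epsilon)$, for $q\le q_0(\epsilon)$ and $\rho\le\rho_0(\epsilon)$.*

*(c) $\alpha=(2+\epsilon)\rho$ and $K=K(\epsilon)$, for $q=0$ and $\rho\le\rho_0(\epsilon)$.*

*Proof.* Use mutually orthogonal copies of the block in Proposition 5, with $\epsilon/2$ in place of $\epsilon$. Complete them by fewer than $n$ orthonormal columns orthogonal to all the blocks. Costs add over orthogonal blocks. The law of large numbers gives $\Delta(s)\le c(s)=(V/n+o(1))N$ in probability, and Lemma 1(b) applies. ∎

Let $\alpha_K(\rho,q)$ be the infimum of the rates at which some sequence of ensembles of range $K$ gives exact reconstruction with probability tending to one. Theorems 1 and 2 yield
$$\lim_{q\downarrow0}\ \lim_{K\to\infty}\ \lim_{\rho\to0}\frac{\alpha_K(\rho,q)}{\rho}=6, \tag{11}$$
where the innermost limit may be read as either a lower or an upper limit. At $q=0$ the corresponding value is at most two. Both statements remain true under the criterion of vanishing mean square error.

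#### 3) Arbitrary matrices

The next proof combines a trace inequality of Welch type [15] with a packing argument in the spirit of Dudley's approximation of convex bodies [16].

**Theorem 3.** *Fix $0<q<1$ and $\epsilon>0$. There is $\rho_0>0$ such that, for $\rho<\rho_0$, no sequence of matrices independent of $x^0$ with $P\le(3-\epsilon)\rho N$ gives exact reconstruction with probability tending to one.*

*Proof.* Suppose otherwise, and assume $\epsilon<1$ and $\rho<1/4$. By averaging, we may take $F$ deterministic. By adding rows, we may assume that its row space $\mathcal L$ has dimension $d=\lfloor(3-\epsilon)\rho N\rfloor$.

Give $\mathcal L$ the inner product $N^{-1}\sum_iu_iv_i$. Let $f_i\in\mathcal L$ represent the $i$th coordinate, so that $\langle u,f_i\rangle=u_i$ and $\sum_i|f_i|^2=Nd$. Put
$$\delta=\epsilon/20,\qquad k=(1-\delta)\rho N,\qquad\nu=\delta\rho\min(q,1-q).$$
Constants $C$ below depend only on $\epsilon$ and $q$.

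*Averaged certificates.* Write $\tilde s$ for the pattern of $x^0$. Erase each spike independently with probability $\delta$, obtaining a pattern $s$ with support $S$. Given $s$, the entries $\tilde s_j$ with $j\notin S$ are independent, and each takes either sign with probability at least $\nu$.

Choose a certificate $u\in\mathcal L$ for each $\tilde s$ that has one, and call such patterns certified. Let $\bar u=\mathbb E[u\mid s,\text{certified}]$. This is defined except for a set of $s$ of probability $o(1)$, which we discard. On uncertified patterns put $u=\bar u$. Then $u$ always certifies $s$, and $\mathbb E[u\mid s]=\bar u$.

For $j\notin S$, let $\sigma_j$ be a sign with $\sigma_j\bar u_j\le0$. Define
$$b^j=\sigma_j\big(\mathbb E[u\mid s,\tilde s_j=\sigma_j]-\bar u\big),\qquad\pi_j=\Pr(\text{certified}\mid s,\tilde s_j=\sigma_j).$$
The vector $b^j\in\mathcal L$ vanishes on $S$ and has $b^j_j\ge\pi_j$. Moreover $\mathbb E\sum_j(1-\pi_j)=o(N)$. Bessel's inequality for the centered indicators of the events $\{\tilde s_j=\sigma_j\}$ gives
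$$\nu\sum_{j\notin S}(b^j_i)^2\le\operatorname{Var}(u_i\mid s)\le1-\bar u_i^2. \tag{12}$$

We derive three estimates.

(i) Let $A_s=\{i\notin S:|\bar u_i|>1-\rho\}$. The matrix $(b^j_i)_{i,j\in A_s}$ has rank at most $d$. By (12), its squared Frobenius norm is at most $2\rho|A_s|/\nu$. With probability tending to one, its trace is at least $|A_s|-o(N)$. The squared trace is at most the rank times the squared Frobenius norm, so $|A_s|\le Ck$.

(ii) Put $t^2=\delta\nu N/64$, so that $t\ge\sqrt k/C$. For $j\notin S$, the distance of $f_j$ from $\operatorname{span}\{f_i:i\in S\}$ is at least $\pi_j/|b^j|$ whenever $\pi_j>0$. By (12), $\sum_j|b^j|^2\le1/\nu$. The expected number of $j\notin S$ for which this distance is below $t$ is therefore at most $(\delta/16+o(1))N$.

The event $i\in S$ is independent of $S\setminus\{i\}$. Hence the expected number of $i\in S$ with $f_i$ at distance below $t$ from $\operatorname{span}\{f_l:l\in S\setminus\{i\}\}$ is at most $\delta k/8$. With probability at least $7/8$, there are at most $\delta k$ such indices.

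(iii) Let $w_i$ be independent and uniform on $[1,2]$, and put $v=k^{-1}\sum_iw_is_if_i$. Independence gives $\mathbb E|v-\mathbb Ev|^2\le4\rho Nd/k^2\le48$. With probability at least $7/8$ over $s$, the event $|v-\mathbb Ev|\le28$ has conditional probability at least $1/2$.

Call $s$ *good* if these three conclusions hold and $(1-\delta)k\le|S|\le2k$. For large $N$, good patterns have probability at least $1/2$.

*Packing.* Let $m=\lfloor(1-2\delta)k\rfloor$. For a good $s$, choose $m$ spikes that are not exceptional in (ii). Fix the other weights so that the event in (iii) still has conditional probability at least $1/2$. On that event, the points $v+\bar u$ fill a subset of an $m$-dimensional affine space with volume at least $\frac12(t/k)^m$. In particular $m\le d$.

Thicken this set by the open ball of radius $\sqrt{\delta\rho}$ in the $d-m$ orthogonal directions, and call the result $E_s$. All the sets $E_s$ lie in the ball of radius $30$ about $\mathbb Ev$. The volume of the unit $d$-ball is at most $(C/\sqrt m)^m$ times that of the unit $(d-m)$-ball. So any family of disjoint sets $E_s$ has size at most
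$$C^k\rho^{-(d-m)/2}. \tag{13}$$

Suppose that a good pattern $s'$ has at least $\delta k$ spikes outside $S\cup A_s$. Then
$$\langle\bar u-\bar u',v-v'\rangle=\frac1k\sum_{i\in S}w_i(1-s_i\bar u'_i)+\frac1k\sum_{i\in S'}w_i'(1-s_i'\bar u_i)\ge\delta\rho .$$
Thus $|(v+\bar u)-(v'+\bar u')|^2\ge4\delta\rho$, and $E_s$ and $E_{s'}$ are disjoint.

Every other good pattern has at least $m$ spikes in $S\cup A_s$. By (i), such patterns have total probability at most $C^k\rho^m$. Greedy selection therefore produces at least $\frac12C^{-k}\rho^{-m}$ disjoint sets. Comparison with (13) gives
$$3m-d\le Ck/\ln(1/\rho).$$
But $3m-d\ge\epsilon\rho N/2$ for large $N$. This is a contradiction when $\rho$ is small. ∎

### B. Consideration

The proofs suggest reading the constant as $6=1+5$. One measurement fixes the value of the certificate at a spike. If neighboring columns form a $D$-dimensional family, another $D$ measurements make the spike a stationary point. A spike of the opposite sign then falls within distance $\epsilon$ with probability of order $\epsilon^D$, and separating the two costs $\epsilon^{-4}$. The mean cost is finite only when $D>4$. Proposition 3 makes this picture rigorous without assuming any smooth structure on the columns.

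The divergence at $D=4$ is only logarithmic, and Proposition 4 rests on compactness. Theorem 1 consequently gives no explicit $\rho_0$, and (11) should not be read as a prediction at moderate densities.

The results concern typical signals without noise. Reconstructing every $k$-sparse signal by (1) needs a number of measurements of order $k\ln(N/k)$ for any matrix [17]. So does approximating nearly sparse signals within a constant factor [18]. The matrices of Theorem 2 therefore cannot be uniformly stable as $\rho\to0$.

## V. Summary

We examined the sparse limit of $L_1$-reconstruction beyond rotationally invariant ensembles. For Gaussian matrices with correlation range $O(1/\rho)$, any fixed positive fraction of each sign forces six measurements per non-zero element, whether or not negligible errors are allowed. This value is approached as one sign becomes rare, whereas two suffice when it is absent. For exact reconstruction with arbitrary matrices we proved the lower bound three, which also exceeds the one-signed value. The universal limit is insensitive to the law of the non-zero elements, but the optimal constant in the sparse limit depends on it discontinuously.

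Two questions remain open: whether long-range correlations can bring the constant below six, and what its value is when the two signs are equally likely.
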